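# When is random duality strong? Equality in the Chevet–Gordon bound and the precise sample covariance error

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral norm error of a Gaussian sample covariance matrix is asymptotically equal to the upper bound that Gaussian comparison gives for it. Stojnic [1] recently derived this within Random Duality Theory (RDT), although the underlying max–max problem is not convex. We ask for which other problems this happens.

We answer the question for all bilinear max–max problems. To an arbitrary subset of a sphere we attach an exponent $\theta$, read off from two replicas of a *linear* Gaussian process. The Chevet–Gordon bound for two sets $\mathcal X,\mathcal Y$ is asymptotically attained if and only if $\theta(\mathcal X)\theta(\mathcal Y)\le1$. No convexity, symmetry, product structure or bound on the dimensions is assumed. For sets without a preferred direction, equality holds exactly when both sets are asymptotically ellipsoids. We deduce a necessary and sufficient condition for the RDT sample covariance formula to hold on a general set of test directions.

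**Index Terms: Sample covariance error; Random duality theory (RDT); Chevet's inequality; Replica symmetry**.

## 1 Introduction

Let $A$ be an $n\times d$ standard Gaussian matrix, and let $\mathcal X$ and $\mathcal Y$ be subsets of the unit spheres of $\mathbb R^d$ and $\mathbb R^n$. With $w$ denoting Gaussian width, the inequality of Chevet and Gordon [5, 6] reads

$$\mathbb E\max_{x\in\mathcal X,\,y\in\mathcal Y}y^TAx\le w(\mathcal X)+w(\mathcal Y).\tag{1}$$

It is the standard tool for bounding operator norms, restricted isometry constants and covariance errors. In RDT its two sides are the *random primal* and the *random dual*, and duality is *strong* when their ratio tends to one.

The ratio always lies in $[1/2,1]$, so (1) settles orders of magnitude. It settles precise values only when duality is strong, and this has so far been checked one problem at a time. Here we determine when it holds.

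### 1.1 Relevant prior work

***Sample covariance:*** Koltchinskii and Lounici [2] found the order of the error in every Banach space. For the spectral norm, Han [3] found its precise value, with dimension-free estimates; free probability gives another approach [4]. The starting point of the present paper is [1]. It bounds the bilinear problem below by two quadratic ones and treats the ellipsoidal one through a two-replica system. It also anticipates extensions to structured versions of the problem.

***Strong random duality:*** For min–max problems, convexity is sufficient [7, 8]. Without convexity, matching bounds have been obtained by message passing for nonnegative principal components [9] and, under a stability condition, for separable generalized linear models [10]. In the other direction, lifted comparisons improve on (1) for the cube and for sparse vectors [11].

***Spin glasses:*** Equality in (1) means replica symmetry of a bipartite spin glass at zero temperature. The condition of de Almeida and Thouless [12] tests replica symmetry against local perturbations. For spherical models the zero-temperature replica symmetric region is known exactly [13]. Mourrat [14] proved a one-sided bound for non-convex models. Variational formulas have recently been found for non-convex models with independent or spherical spins, including the Hopfield model [15, 16, 17]. We know of no earlier criterion for general sets.

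### 1.2 Our contributions

Let $\Psi(q)$ be the largest overlap between near-maximizers over $\mathcal X$ of two $q$-correlated Gaussian linear forms, and let $\theta(\mathcal X)=\Psi'(1)$. We prove the following.

- When the two widths are large and comparable, (1) is asymptotically an equality **if and only if** $\theta(\mathcal X)\theta(\mathcal Y)\le1$ (Theorem 2). Thus a local condition of de Almeida–Thouless type is exact for every pair of sets.
- The bilinear-quadratic mechanism of [1] succeeds exactly when both exponents are at most one (Theorem 4).
- If no spherical cap carries the full width of $\mathcal X$, then $\theta(\mathcal X)\ge1$, with equality only for asymptotic ellipsoids (Theorem 5).
- These results decide when the covariance formula of [1, 3] holds (Theorem 6). It fails for sparse, low-rank and $\ell_p$ test directions, $2<p<\infty$ (Section 3.6).

Several ingredients adapt known ideas. The lower bound uses Bolthausen's conditioning [18], the orthogonal increments of [19, 20, 21], and Frieze's way of amplifying a small probability by concentration [22]. The upper bound uses the exponential lifting of [11, 23]. It also needs the symmetry of overlap matrices, discovered by Panchenko [24], for which we give a short direct proof. Theorem 3 is a dimension-free relative of the replica symmetric case of [14].

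## 2 Sample covariance error on general sets – mathematical preliminaries

All objects depend on a suppressed index tending to infinity. Letting a parameter tend to its limit *slowly* refers to the usual diagonal argument. The letters $g,h,z$ denote independent standard Gaussian vectors, and

$$g_q=qg+\sqrt{1-q^2}\,z,\qquad w(T)=\mathbb E\max_{v\in T}g\cdot v .$$

Let $\hat\Sigma$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors. Let $\mathcal K\subset\mathbb R^d$ be compact and star-shaped about the origin. Put $\mathcal T=\Sigma^{1/2}\mathcal K$, scaled so that $\max_{v\in\mathcal T}\|v\|=1$. The error of interest is

$$\delta_n=\mathbb E\max_{u\in\mathcal K}\big|u^T(\hat\Sigma-\Sigma)u\big|=\mathbb E\max_{v\in\mathcal T}\Big|\tfrac1n\|Av\|^2-\|v\|^2\Big|.\tag{2}$$

For $0<c\le1$ define the slices of $\mathcal T$ and the RDT prediction by

$$\mathcal X_c=\{x\in\mathbb S^{d-1}:cx\in\mathcal T\},\qquad L(c)=\frac{c\,w(\mathcal X_c)}{\sqrt n},\qquad \delta_u=\sup_c\big(2cL(c)+L(c)^2\big).\tag{3}$$

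When $\mathcal K$ is a Euclidean ball, (2) is the spectral norm error and (3) is its value from [1, 3].

We use the following standard facts [6, 25].

**(T1) Concentration.** If $F$ is $a$-Lipschitz, then $\mathbb Ee^{\lambda(F(g)-\mathbb EF(g))}\le e^{\lambda^2a^2/2}$. For a finite Gaussian process $H$ this applies to $\max H$ and to $\beta^{-1}\log\sum e^{\beta H}$, with $a^2$ the largest variance.

**(T2) Interpolation.** Let $u_t$ be Gaussian with fixed mean and covariance $C(t)$ affine in $t$. If $F$ has bounded first and second derivatives, then $\frac d{dt}\mathbb EF(u_t)=\frac12\sum_{ij}C'_{ij}\,\mathbb E\partial_{ij}F(u_t)$. This contains Slepian's lemma: raising covariances at fixed variances lowers the expected maximum.

**(T3) Chevet and Gordon.** For sets in centered balls of radii $a$ and $b$, the left side of (1) is at most $b\,w(\mathcal X)+a\,w(\mathcal Y)$. For $\mathcal X\subset\mathbb S^{d-1}$, $\mathbb E\min_{\mathcal X}\|Ax\|\ge\mathbb E\|h\|-w(\mathcal X)$.

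**(T4) Sudakov and Talagrand.** An $a$-separated set $T$ satisfies $a^2\log|T|\le Cw(T)^2$. Every finite $T$ has partitions $\mathcal A_k$ into at most $2^{2^k}$ cells such that $\sum_k2^{k/2}\operatorname{diam}\mathcal A_k(v)\le Cw(T)$ for all $v\in T$. Here $\mathcal A_k(v)$ is the cell containing $v$.

## 3 Characterizing strong random duality

RDT [7] has four steps: write the random primal, find the random dual, analyze the dual, and decide whether the two agree. The first two are classical here. The third produces $\theta$, and the fourth is the main theorem.

### 3.1 Random primal and random dual

Let $\mathcal X\subset\mathbb S^{d-1}$ and $\mathcal Y\subset\mathbb S^{n-1}$ be compact. Replacing them by sufficiently fine nets changes nothing below, so in proofs we take them finite. Set

$$\Xi=\mathbb E\max_{\mathcal X\times\mathcal Y}y^TAx,\qquad D=w(\mathcal X)+w(\mathcal Y).$$

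Consider the process

$$H_t(x,y)=\sqrt t\,y^TAx+\sqrt{1-t}\,(g\cdot x+h\cdot y).\tag{4}$$

Add to it an independent $\mathcal N(0,t)$ scalar, which does not affect the expected maximum. The covariance becomes $p+q+t(1-p)(1-q)$, where $p=x\cdot x'$ and $q=y\cdot y'$. By (T2),

$$\Xi\le\mathbb E\max H_t\le D.\tag{5}$$

Clearly $\Xi\ge\max(w(\mathcal X),w(\mathcal Y))$. So duality is trivially strong if one width is negligible compared with the other.

### 3.2 Handling the random dual

In this subsection $w=w(\mathcal X)\to\infty$. By (T1), $\max_{\mathcal X}|g\cdot x|=w+O(1)$ in $L^2$. A random point $x\in\mathcal X$ is a *near-maximizer of $g$* if $g\cdot x\ge w-o_P(w)$. It may depend on other randomness besides $g$.

Call $\mathcal X$ *regular* if the two-replica limit

$$\Lambda(q,s)=\lim\ \mathbb E\max_{x,x'\in\mathcal X}\Big(\frac{g\cdot x+g_q\cdot x'}{w}+s\,x\cdot x'\Big)\tag{6}$$

exists for all $q\in[-1,1]$ and $s\ge0$. The expectations are equicontinuous in $(q,s)$, so every sequence has a regular subsequence. The limit is convex in $s$, and $\Lambda(q,0)=2$. Define

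$$\Psi(q)=\inf_{s>0}\frac{\Lambda(q,s)-2}{s},\qquad \theta(\mathcal X)=\liminf_{q\uparrow1}\frac{1-\Psi(q)}{1-q}\in[0,\infty].\tag{7}$$

The function $\Psi$ is upper semicontinuous and has three properties.

**(P1)** Any near-maximizers $x,x'$ of $g,g_q$ satisfy $x\cdot x'\le\Psi(q)+o_P(1)$.

**(P2)** Some such pair satisfies $x\cdot x'=\Psi(q)+o_P(1)$.

**(P3)** If $\rho>\Psi(q)$, then $\limsup w^{-1}\mathbb E\max_{x\cdot x'\ge\rho}(g\cdot x+g_q\cdot x')<2$.

Indeed, the maximum in (6) concentrates, which gives (P1). Its maximizers give (P2) when $s\downarrow0$ slowly. The left side of (P3) is at most $\Lambda(q,s)-s\rho$ for every $s$.

A general set may have many distant near-maximizers. The next lemma shows that they are nevertheless subexponentially few. See [26, 27] for related estimates.

**Lemma 1.** *Let $\epsilon\downarrow0$, and let $\mathcal N(g)$ be the set of $x\in\mathcal X$ for which $g\cdot x$ is within $\epsilon w$ of its maximum. There are nonempty lists $\mathcal L(g)\subset\mathcal N(g)$ of at most $K=e^{o(w^2)}$ points such that, with probability tending to one, $\mathcal L(g)$ is an $\epsilon^{1/8}$-net of $\mathcal N(g)$.*

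*Proof.* We have

$$\sqrt{1+\epsilon}\,w=\mathbb E\max_{\mathcal X}(g+\sqrt\epsilon z)\cdot x\ge(1-\epsilon)w+\sqrt\epsilon\,\mathbb E\,w(\mathcal N(g)).$$

Hence $\mathbb Ew(\mathcal N(g))\le\frac32\sqrt\epsilon\,w$, and $w(\mathcal N(g))\le\epsilon^{1/4}w$ with probability tending to one. On this event take a maximal $\epsilon^{1/8}$-separated subset. By (T4), its log-cardinality is at most $C\epsilon^{1/4}w^2$. Off the event take a single maximizer. ∎

Next we measure how well a particular near-maximizer survives noise. For a unit vector $v$ put

$$F_s(u,v)=\frac1s\max_{x\in\mathcal X}\Big(\frac{u\cdot x}w-1+s\,v\cdot x\Big),\qquad \bar F_{s,r}(g,v)=\mathbb E_zF_s(g_r,v).$$

The function $F_s$ is $1/(sw)$-Lipschitz in $u$ and $1$-Lipschitz in $v$. Uniformly in $v,r,r'$,

$$|\bar F_{s,r}(g,v)-\bar F_{s,r'}(g,v)|\le O_P(1)\,s^{-1}|r-r'|^{1/2}.\tag{8}$$

A near-maximizer $x$ of $g$ is *$(r,\rho)$-stable* if $\bar F_{s,r}(g,x)\ge\rho-o_P(1)$ for each $s\in\{1,\frac12,\frac13,\dots\}$. Take the maximizer in $F_s(g_r,x)$ and let $s\downarrow0$ slowly. By (T1), stability implies:

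**(S)** If $z$ is independent of $(g,x)$, then $g_r$ has a near-maximizer $x'$, a function of $(g,x,z)$, with $x\cdot x'\ge\rho-o_P(1)$.

**Lemma 2.** *Let $|q|<1$ and $\rho\ge0$. If $x,x'$ are near-maximizers of $g,g_q$ with $x\cdot x'\ge\rho-o_P(1)$, then $x$ is $(q^{2j},\rho^{2j})$-stable for every $j\ge1$.*

*Proof.* Moving $x$ and $x'$ by $o_P(1)$, we may assume that $x\in\mathcal L(g)$ and $x'\in\mathcal L(g_q)$. Write $U=(g,x)$, $U'=(g_q,x')$ and $r=q^{2j}$. Suppose that for some fixed $s,\eta>0$, along a subsequence, the event

$$E=\{\bar F_{s,r}(U)\le\rho^{2j}-\eta\}$$

has probability at least $\eta$. Let $\pi$ be the law of $(U,U')$ given $E$.

Build a Markov chain $U^i=(g^i,x^i)$, $0\le i\le2j$. Start from the first marginal of $\pi$, and alternately apply the conditional laws of $U'$ given $U$ and of $U$ given $U'$. Let $T$ be conditional expectation under $\pi$, from vector-valued functions of $U$ to those of $U'$. Both $x$ and $x'$ have norm one in $L^2(\pi)$. The spectral theorem and Jensen's inequality give

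$$\mathbb E\,x^0\cdot x^{2j}=(x,(T^*T)^jx)_{L^2}\ge\|Tx\|_{L^2}^{2j}\ge(\mathbb E_\pi\,x\cdot x')^{2j}\ge\rho^{2j}-o(1).\tag{9}$$

The chain $(g^i)$ is close to Gaussian in relative entropy. Indeed,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(g^{i+1}\mid U^i)\,\big\|\,\mathcal N(qg^i,(1-q^2)I)\big)\le I(x^i;g^{i+1}\mid g^i)+\log\tfrac1\eta\le\log\tfrac K\eta .$$

Here we used that $(g^i,g^{i+1})$ has density at most $1/\eta$ with respect to the law of $(g,g_q)$, and that $x^i$ takes at most $K$ values given $g^i$.

Consider the reference law in which $g^{2j}=rg^0+\sqrt{1-r^2}z$, with $z$ independent of $U^0$. By the chain rule, the law of $(U^0,g^{2j})$ has relative entropy at most $2j\log(K/\eta)=o(w^2)$ with respect to it. Under the reference law, the event

$$F_s(g^{2j},x^0)>\bar F_{s,r}(U^0)+\eta/2$$

has probability at most $e^{-s^2\eta^2w^2/8}$. The entropy inequality $P(B)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(B))$ shows that its probability under the chain is $o(1)$.

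Finally, $U^{2j}$ has the same law as $U^0$, so $x^0\cdot x^{2j}\le F_s(g^{2j},x^0)+o_P(1)$. Therefore $\mathbb E\,x^0\cdot x^{2j}\le\rho^{2j}-\eta/2+o(1)$, contradicting (9). ∎

The next theorem turns the infinitesimal quantity $\theta$ into control at all noise levels.

**Theorem 1.** *Let $\mathcal X$ be regular and $\theta=\theta(\mathcal X)$.*

1. *If $\theta<\infty$, a single near-maximizer is $(r,r^\theta)$-stable for all $r\in[0,1]$, where $0^0=1$. In particular $\Psi(r)\ge r^\theta$, and the lower limit in (7) is a limit.*
2. *If $\theta>0$, then $\Psi(q)<1$ for all $|q|<1$.*

*Proof.* Choose $q_k\uparrow1$ with $\Psi(q_k)=q_k^{\theta_k}$ and $\theta_k\to\theta$. By (P2) and Lemma 2, some near-maximizer is $(r,r^{\theta_k})$-stable for all $r$ in the finite grid $\{q_k^{2j}:j\ge1\}\cap[1/k,1]$. Let $k\to\infty$ slowly. The grids become dense, so (8) proves the stability claim. The bound on $\Psi$ follows from (S) and (P1).

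Suppose $\Psi(q)=1$ with $|q|<1$. Lemma 2 and (8) give a $(0,1)$-stable $x$. By (S), every standard Gaussian vector independent of $(g,x)$ has a near-maximizer within $o_P(1)$ of $x$. Applying this to two correlated vectors gives $\Psi\equiv1$, so $\theta=0$. ∎

### 3.3 Deciding strong random duality

**Theorem 2.** *Let $\mathcal X,\mathcal Y$ be regular, with $w(\mathcal X)\asymp w(\mathcal Y)\to\infty$. With the convention $0\cdot\infty=0$,*

$$\theta(\mathcal X)\theta(\mathcal Y)\le1\ \Longrightarrow\ \lim\frac\Xi D=1,\qquad\quad \theta(\mathcal X)\theta(\mathcal Y)>1\ \Longrightarrow\ \limsup\frac\Xi D<1 .$$

The proof occupies Sections 3.3.1–3.3.3.

#### 3.3.1 Lower-bounding $\Xi$

First suppose $\theta(\mathcal X)=0$. Theorem 1 gives a $(0,1)$-stable near-maximizer. Fixing a typical value $v$ of it, we find $\mathcal X'\subset\mathcal X$ within distance $o(1)$ of $v$ with $w(\mathcal X')=(1-o(1))w(\mathcal X)$. Let $y$ maximize $y^TAv$, and write

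$$y^TAx=(x\cdot v)\,y^TAv+y^TA(I-vv^T)x .$$

The matrix $A(I-vv^T)$ is independent of $y$. Maximizing over $\mathcal X'$ gives $\Xi\ge D-o(D)$. The case $\theta(\mathcal Y)=0$ is symmetric.

Otherwise put $\vartheta=\theta(\mathcal X)\in(0,\infty)$, so that $\theta(\mathcal Y)\le1/\vartheta$. Fix an integer $J$, set

$$p_k=(k/J)^\vartheta,\qquad a_k=\sqrt{p_k-p_{k-1}},$$

and fix $\eta>0$ with $2\eta<\min(1/J,a_1^2,\dots,a_J^2)$.

***Exploring the matrix.*** We build orthonormal $e_1,\dots,e_J\in\mathbb R^d$ and $f_1,\dots,f_J\in\mathbb R^n$. Let the vector $z_0$ and the scalars $\xi_{kl}$ be standard Gaussian and independent of each other and of $A$. Write $P^\perp$ for projection off the vectors in its subscript. Round $k=1,\dots,J$ has four steps.

1. Put $g^{(k)}=(z_0+\dots+z_{k-1})/\sqrt k$ and draw $v_k$ uniformly from $\mathcal L(g^{(k)})$. Let $V_k$ be spanned by $v_1,\dots,v_k$ and the first $J+1$ coordinate vectors. Draw a uniform unit vector $e_k\in V_k\cap\{e_1,\dots,e_{k-1}\}^\perp$.
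2. Put $\zeta_k=P^\perp_{f_{<k}}Ae_k+\sum_{l<k}\xi_{kl}f_l$.
3. Put $h^{(k)}=\sum_{i\le k}a_i\zeta_i/\sqrt{p_k}$. Draw $f_k$ as in step 1, using the list of $h^{(k)}$ in $\mathcal Y$.
4. Put $z_k=P^\perp_{e_{\le k}}A^Tf_k+\sum_{i\le k}\xi_{ik}e_i$.

At each stage the unexplored block of $A$ is conditionally standard Gaussian. Hence $z_0,\zeta_1,z_1,\dots,\zeta_J,z_J$ are independent standard Gaussian vectors, independent of the auxiliary randomness used for the draws. Moreover,

$$A=\sum_{k=1}^J\zeta_ke_k^T+\sum_{l=1}^Jf_lz_l^T+A',\qquad A'=P_f^\perp AP_e^\perp-\sum_{k,l}\xi_{kl}f_le_k^T,\tag{10}$$

as one checks on each $e_k$ and on their orthogonal complement.

***The draws succeed with subexponential probability.*** Let $g=g^{(J)}$ and $h=h^{(J)}$. Generate from them the near-maximizers $x,y$ of Theorem 1, using independent extra randomness.

The correlation of $g^{(k)}$ with $g$ is $\sqrt{k/J}$, and that of $h^{(k)}$ with $h$ is $\sqrt{p_k}$. Let $\epsilon$ in Lemma 1 tend to zero slowly enough. By (S), with probability tending to one, $g\cdot x+h\cdot y\ge(1-\eta)D$ and, for every $k$, the two $k$-th lists contain points $v,v'$ with

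$$(x\cdot v)^2\ge p_k-\eta,\qquad (y\cdot v')^2\ge k/J-\eta .$$

Condition on the $z_k$, the $\zeta_k$, $x$ and $y$, on this event. Call the draw of $e_k$ successful if

$$x\cdot e_k\ge0,\qquad \sum_{i\le k}(x\cdot e_i)^2\in[p_k-2\eta,\ p_k-\eta].$$

Suppose the earlier draws succeeded and $v_k=v$; the latter has probability at least $1/K$. The projection of $x$ on $V_k$ then has squared length at least $p_k-\eta$. So success asks $(x\cdot e_k)^2$ to lie in an interval of length $\eta$ contained in its range. The vector $e_k$ is uniform on a sphere in a space of dimension between $2$ and $2J+1$. This event therefore has probability at least some $c_0(J,\eta)>0$.

The same applies to $f_k$, with $k/J$ in place of $p_k$. Thus all draws succeed with probability at least $(c_0/K)^{2J}=e^{-o(D^2)}$, and then

$$|x\cdot e_k-a_k|\le\sqrt{2\eta},\qquad |y\cdot f_k-J^{-1/2}|\le\sqrt{2\eta}\qquad(1\le k\le J).\tag{11}$$

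***The value reached.*** Given the exploration and $x,y$, the variable $y^TP_f^\perp AP_e^\perp x$ is centered Gaussian with variance at most one. So outside an event of probability $e^{-c_1D^2}$,

$$|y^TA'x|\le\eta D,\qquad \max_k|\zeta_k\cdot y|\le2D,\qquad \max_k|z_k\cdot x|\le2D .$$

We have $\sum_ka_k\zeta_k=h$ and $J^{-1/2}\sum_{l=1}^Jz_l=g+(z_J-z_0)/\sqrt J$. By (10) and (11), with probability $e^{-o(D^2)}$,

$$y^TAx\ge D\big(1-4J^{-1/2}-4J\sqrt{2\eta}-2\eta\big).$$

The maximum of $y^TAx$ is $1$-Lipschitz in $A$. By (T1), $\Xi$ is at least the right side minus $o(D)$. Letting $\eta\to0$ and then $J\to\infty$ proves the first half of Theorem 2. ∎

#### 3.3.2 A two-replica bilinear comparison

For the converse we need (1) for two coupled replicas. Slepian's lemma does not give it, because the antisymmetric parts of the $2\times2$ overlap matrices contribute a term of unknown sign. A small perturbation removes that term.

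Let $(v_\sigma)$ be finitely many unit vectors, let $\Omega$ be an antisymmetric orthogonal matrix, and put $\omega(\sigma,\sigma')=(\Omega v_\sigma)\cdot v_{\sigma'}$. With independent standard Gaussian tensors $W_k$, set

$$U_k(\sigma)=W_k\cdot v_\sigma^{\otimes k},\qquad H^{\rm pert}=\beta^{-1/4}\sum_{k\ \rm odd}2^{-k}U_k .$$

**Lemma 3.** *Let $H$ be an independent Gaussian process with arbitrary means and bounded variances. Let $\langle\cdot\rangle$ average over independent samples $\sigma^1,\sigma^2,\dots$ from the measure proportional to $e^{\beta(H+H^{\rm pert})}$. Along any sequence of such systems with $\beta\to\infty$, $\mathbb E\langle|\omega(\sigma^1,\sigma^2)|\rangle\to0$.*

*Proof.* Fix an odd $k$ and put $V(\sigma)=W_k\cdot(\Omega v_\sigma)^{\otimes k}$. The covariance $\mathbb EV(\sigma)U_k(\sigma')=\omega(\sigma,\sigma')^k$ is antisymmetric. Hence adding $\pm\beta^{-1/2}V$ to $H^{\rm pert}$ has the same effect in law as adding an independent copy of $\beta^{-1/2}U_k$.

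By Jensen's inequality this raises the expected log-partition function by at most $\beta/2$. By (T1) each log-partition function has standard deviation $O(\beta)$. Therefore

$$\sqrt\beta\,\mathbb E\langle|V|\rangle\le\log2+\mathbb E\max_\pm\log\langle e^{\pm\sqrt\beta V}\rangle\le C\beta .$$

Write $\omega_{ij}=\omega(\sigma^i,\sigma^j)$, and let $f$ be a bounded function of $(\omega_{ij})_{i,j\le N}$. Gaussian integration by parts gives

$$\mathbb E\langle f\,V(\sigma^1)\rangle=2^{-k}\beta^{3/4}\,\mathbb E\Big\langle f\Big(\sum_{l=2}^N\omega_{1l}^k-N\omega_{1,N+1}^k\Big)\Big\rangle .$$

The left side is $O(\beta^{1/2})$. So every limit law of the exchangeable antisymmetric array $(\omega_{ij})$ satisfies the identities of Ghirlanda–Guerra type [28]

$$\mathbb E\,f\,\varphi(\omega_{1,N+1})=\frac1N\sum_{l=2}^N\mathbb E\,f\,\varphi(\omega_{1l})\tag{12}$$

for continuous $f$ and odd polynomials $\varphi$. By approximation they hold for bounded measurable $f$ and $\varphi=\operatorname{sign}$.

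Put $s_{ij}=\operatorname{sign}\omega_{ij}\in\{-1,0,1\}$. Taking $N=2$ and $f=s_{12}$ gives

$$\mathbb E(s_{12}+s_{23}+s_{31})^2=3\,\mathbb Es_{12}^2-6\,\mathbb Es_{12}s_{13}=0 .$$

Consequently the events $B_N=\{s_{Nl}=1\text{ for all }l<N\}$, $N\ge2$, are almost surely disjoint. Indeed, on $B_N\cap B_{N'}$ with $N'>N$ we would have $s_{N'N}+s_{N1}+s_{1N'}=1$.

On the other hand, (12) with $f=\mathbf 1\{s_{12}=\dots=s_{1N}=1\}$ gives $\mathbb P(B_{N+1})\ge\frac{N-1}N\mathbb P(B_N)$. Thus $\mathbb P(B_N)\ge\mathbb P(B_2)/(N-1)$. These probabilities are summable, so $\mathbb P(B_2)=0$. By exchangeability, $\omega_{12}=0$ almost surely. ∎

Fix $p,q\in[-1,1]$. Let $\mathcal S_\epsilon$ be the set of $\sigma=(x_1,x_2,y_1,y_2)\in\mathcal X^2\times\mathcal Y^2$ with $|x_1\cdot x_2-p|\le\epsilon$ and $|y_1\cdot y_2-q|\le\epsilon$. Define

$$\mathcal G_1(\sigma)=y_1^TAx_1+y_2^TAx_2,\qquad \mathcal G_0(\sigma)=g\cdot x_1+g_q\cdot x_2+h\cdot y_1+h_p\cdot y_2,$$

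with the pairs $(g,g_q)$ and $(h,h_p)$ independent.

**Theorem 3.** *Let $D\to\infty$ and $t\in[0,1]$. Let $Z$ be an independent centered Gaussian linear form with $\mathbb EZ(\sigma)^2\le2\|\sigma\|^2$ on $\mathbb R^{2d+2n}$. For every $\eta>0$ and all sufficiently small fixed $\epsilon>0$,*

$$\mathbb E\max_{\mathcal S_\epsilon}(\sqrt t\,\mathcal G_1+Z)\le\mathbb E\max_{\mathcal S_\epsilon}(\sqrt t\,\mathcal G_0+Z)+\eta D+o(D).$$

*Proof.* Write $Y_i=\sqrt t\,\mathcal G_i+Z$, and assume $\mathcal S_\epsilon$ is nonempty.

***Reducing the entropy.*** The set $\mathcal S_\epsilon$ has width at most $2D$. Take the partitions of (T4), fix $J$, and put $k_0=\lceil\log_2D^2\rceil$. Keep the cells $\Gamma\in\mathcal A_k$ with

$$k_0\le k<k_0+J,\qquad 2^{k/2}\operatorname{diam}\Gamma\le CD/J .$$

By pigeonhole they cover $\mathcal S_\epsilon$. There are at most $e^{C_JD^2}$ of them, each of diameter at most $C/J$. Choose $\sigma_\Gamma\in\Gamma$ and let

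$$u_i(\Gamma)=\mathbb E\max_{\sigma\in\Gamma}\big(Y_i(\sigma)-Y_i(\sigma_\Gamma)\big).$$

By (T1), the maximum over a level-$k$ cell deviates from $u_i(\Gamma)$ by more than $\lambda D/J$ with probability at most $2e^{-\lambda^22^k/C}$. A union bound gives

$$\Big|\mathbb E\max_{\mathcal S_\epsilon}Y_i-\mathbb E\max_\Gamma\big(Y_i(\sigma_\Gamma)+u_i(\Gamma)\big)\Big|\le CD/J .\tag{13}$$

***Comparing within a cell.*** Let $\sigma_\Gamma=(x_1,x_2,y_1,y_2)$, and let $\dot x_i,\dot y_i$ be the displacements from it. The increment of $\mathcal G_1$ is

$$\sum_{i=1}^2\big((A^Ty_i)\cdot\dot x_i+(Ax_i)\cdot\dot y_i+\dot y_i^TA\dot x_i\big).$$

By (T3) the last terms contribute at most $CD/J$. The pairs $(A^Ty_1,A^Ty_2)$ and $(Ax_1,Ax_2)$ share only a block of $A$ of size at most $2\times2$. Resampling that block in one pair makes them independent, at cost $O(1)$. Their correlations are within $\epsilon$ of $q$ and $p$, and correcting these costs at most $C\sqrt\epsilon D$. Hence

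$$u_1(\Gamma)\le u_0(\Gamma)+CD(1/J+\sqrt\epsilon)+C.\tag{14}$$

***Comparing between cells.*** It remains to compare the maxima of $Y_i(\sigma_\Gamma)+u_0(\Gamma)$ for $i=0,1$. Replace each maximum by $\beta^{-1}\log\sum e^{\beta(\cdot)}$ with $\beta=bD$, at cost at most $C_JD/b$. Add $H^{\rm pert}$, with $v_\sigma=(x_1,x_2)/\sqrt2$ and $\Omega(a,a')=(-a',a)$. By Jensen's inequality this costs at most $\sqrt\beta=o(D)$.

For two configurations define the $2\times2$ matrices

$$R=(x_i\cdot x_j'),\quad S=(y_i\cdot y_j'),\quad P=\begin{pmatrix}1&p\\p&1\end{pmatrix},\quad Q=\begin{pmatrix}1&q\\q&1\end{pmatrix}.$$

Up to an additive constant, the covariance of $\mathcal G_1$ minus that of $\mathcal G_0$ is

$$\Delta(\sigma,\sigma')=\operatorname{tr}\big((P-R)^T(Q-S)\big).$$

The symmetric part of $P-R$ is half the Gram matrix of $x_1-x_1'$ and $x_2-x_2'$, up to $O(\epsilon)$. It is thus positive semidefinite up to $O(\epsilon)$, and so is the symmetric part of $Q-S$. The antisymmetric part of $R$ has off-diagonal entries $\pm\omega(\sigma,\sigma')$. Therefore

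$$\Delta(\sigma,\sigma)\le2\epsilon^2,\qquad \Delta(\sigma,\sigma')\ge-C\epsilon-2|\omega(\sigma,\sigma')| .$$

Interpolate the covariance linearly from $Y_0$ to $Y_1$. By (T2) and Lemma 3, the derivative of the expected soft maximum is

$$\frac{\beta t}2\,\mathbb E\big\langle\Delta(\sigma^1,\sigma^1)-\Delta(\sigma^1,\sigma^2)\big\rangle\le Cb\epsilon D+o(D).$$

Together with (13) and (14), the total error is at most

$$D\big(C/J+C\sqrt\epsilon+C_J/b+Cb\epsilon+o(1)\big).$$

Choose $J$ large, then $b$ large, then $\epsilon$ small. ∎

#### 3.3.3 Upper-bounding $\Xi$

Assume $\theta(\mathcal X)\theta(\mathcal Y)>1$, and suppose that $\Xi=D-o(D)$ along a subsequence. We show that the maximizer of (4) is then sensitive to small noise, and that this sensitivity forces a gap.

***Excluding overlaps near one.*** Choose positive $\theta_1<\theta(\mathcal X)$, $\theta_2<\theta(\mathcal Y)$ and $t_0<t_1<1$ with $t_0^2\theta_1\theta_2>1$. By (7), Theorem 1(2) and upper semicontinuity, there is $c_0>0$ such that for $0<u\le1+t_1$,

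$$1-\Psi_{\mathcal X}(1-u)>\min(\theta_1u,c_0),\qquad 1-\Psi_{\mathcal Y}(1-u)>\min(\theta_2u,c_0).$$

Set

$$\kappa=c_0^2\min(1,\theta_1t_0,\theta_2t_0),\qquad \tau=\min\big(1-t_1,\ \kappa(t_1-t_0)/4\big).$$

Write $\bar p=1-p$ and $\bar q=1-q$, and let $t\in[t_0,t_1]$. We claim that the two inequalities

$$p\le\Psi_{\mathcal X}(1-\tau-t\bar q),\qquad q\le\Psi_{\mathcal Y}(1-\tau-t\bar p)\tag{15}$$

imply $\bar p\bar q>\kappa$. They give $\bar p>\min(\theta_1t_0\bar q,c_0)$ and $\bar q>\min(\theta_2t_0\bar p,c_0)$. If $\bar p,\bar q\le c_0$, then $\bar p>t_0^2\theta_1\theta_2\bar p$, which is impossible. So one of them exceeds $c_0$, and the bound on the other proves the claim.

***Sensitivity to noise.*** Realize (4) as

$$H_t=\sqrt t\,y^TAx+\sqrt{1-\tau-t}\,(g\cdot x+h\cdot y)+\sqrt\tau\,(g'\cdot x+h'\cdot y).$$

Take two copies that share $(A,g,h)$ and have independent $(g',h')$. Their sum has the form $\sqrt t\,\mathcal G_1+Z$. In the comparison process $\sqrt t\,\mathcal G_0+Z$, the fields acting on $x_1,x_2$ are standard with correlation $1-\tau-t\bar q$. Those acting on $y_1,y_2$ have correlation $1-\tau-t\bar p$.

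If $\bar p\bar q\le\kappa$, one of the inequalities (15) fails. By (P3) and Theorem 3, for small $\epsilon$ the expected maximum of the sum over $\mathcal S_\epsilon$ is eventually at most $(2-c_1)D$, with $c_1>0$. A bound of this form persists for $t'$ near $t$, since $\mathbb E\max|H_t-H_{t'}|\le CD|t-t'|^{1/2}$.

Finitely many such neighbourhoods cover the compact set of $(t,p,q)$ with $t\in[t_0,t_1]$ and $\bar p\bar q\le\kappa$. By (5) and our supposition, each copy separately has expected maximum $D-o(D)$. So by (T1), the overlaps $p,q$ of the two maximizers satisfy

$$\mathbb P(\bar p\bar q\le\kappa)\le e^{-c_2D^2}\qquad\text{uniformly in }t\in[t_0,t_1],\tag{16}$$

for some $c_2>0$.

***The gap.*** Let $M_t=\max H_t$, and let $\mathbb E'$ integrate over $(g',h')$. Take $m=\mu D$, where $\mu>0$ and $8\mu^2\tau<c_2$. Define

$$V(t)=\frac1m\,\mathbb E\log\mathbb E'e^{mM_t}.$$

Since $M_t$ is $\sqrt{2\tau}$-Lipschitz in $(g',h')$, (5) and (T1) give

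$$\Xi\le V(t)\le D+m\tau .\tag{17}$$

Let $\tilde{\mathbb P}_t$ be the law of the two copies after each is reweighted by $e^{mM_t}/\mathbb E'e^{mM_t}$. By (T1), its density has second moment at most $e^{8m^2\tau}$. Cauchy–Schwarz and (16) give $\tilde{\mathbb P}_t(\bar p\bar q\le\kappa)\to0$, uniformly in $t$.

To differentiate $V$, replace $M_t$ by $\beta^{-1}\log\sum e^{\beta H_t}$ with $\beta\ge m$. Denote the Gibbs weights by $\pi_i$, $i\in\mathcal X\times\mathcal Y$. Regard $\mathcal F=m^{-1}\log\mathbb E'e^{mM_t}$ as a function of the shared part of $H_t$, and write $\tilde{\mathbb E}'$ for the reweighted expectation. For $i\ne j$,

$$\partial_{ij}\mathcal F=-(\beta-m)\,\tilde{\mathbb E}'[\pi_i\pi_j]-m\,\tilde{\mathbb E}'\pi_i\,\tilde{\mathbb E}'\pi_j\le-m\,\tilde{\mathbb E}'\pi_i\,\tilde{\mathbb E}'\pi_j .$$

After adding a scalar as in Section 3.1, the $t$-derivative of the shared covariance is $\bar p\bar q$. It is nonnegative and vanishes for $i=j$. Apply (T2), integrate, and let $\beta\to\infty$ with the sets fixed. This yields

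$$V(t_1)-V(t_0)\le-\frac m2\int_{t_0}^{t_1}\tilde{\mathbb E}_t[\bar p\bar q]\,dt\le-\frac m2(t_1-t_0)\big(\kappa-o(1)\big).$$

By (17) and the choice of $\tau$,

$$\Xi\le D-\tfrac14\mu\kappa(t_1-t_0)D+o(D).$$

This contradiction completes the proof of Theorem 2. ∎

#### 3.3.4 The reach of the bilinear-quadratic mechanism

Let $B(\mathcal X)=\mathbb E\max_{\mathcal X}x^TGx$, where $G$ has independent standard normal entries. The mechanism of [1] is Slepian's lemma applied to $pq\le(p^2+q^2)/2$. For arbitrary sets it gives

$$\Xi\ge\big(B(\mathcal X)+B(\mathcal Y)\big)/\sqrt2 .\tag{18}$$

**Theorem 4.** *Let $\mathcal X$ be regular with $w=w(\mathcal X)\to\infty$. If $\theta(\mathcal X)\le1$, then $B(\mathcal X)/w\to\sqrt2$. Otherwise $\limsup B(\mathcal X)/w<\sqrt2$.*

*Proof.* Taking $\mathcal Y=\mathcal X$ in (18) gives $\sqrt2B\le\Xi\le2w$. Theorem 2 then proves the second claim.

For the first, run the exploration of Section 3.3.1 on $W=(G+G^T)/\sqrt2$ with $\vartheta=1$. Keep step 1, and replace steps 2–4 by $z_k=P^\perp_{e_{\le k}}We_k+\sum_{i\le k}\xi_{ik}e_i$. The $z_k$ are again independent and standard. In place of (10),

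$$W=\sum_{k=1}^J(z_ke_k^T+e_kz_k^T)+P_e^\perp WP_e^\perp+W'',$$

where $W''$ is a $J\times J$ matrix in the basis $(e_k)$ with centered Gaussian entries of bounded variance. The same estimates give $\mathbb E\max x^TWx\ge2w-o(w)$, and $x^TWx=\sqrt2\,x^TGx$. ∎

**Remark 1.** The full sphere has $\Psi(q)=q$ and $\theta=1$. So if $\mathcal Y$ is a sphere, (18) detects strong duality whenever it holds. For general pairs it misses exactly the cases with $\theta(\mathcal X)\theta(\mathcal Y)\le1<\max(\theta(\mathcal X),\theta(\mathcal Y))$.

### 3.4 Ellipsoidal rigidity

Call $\mathcal X$ *balanced* if no cap carries its full width, that is, for every fixed $a>0$,

$$\limsup\ \sup_{\|v\|=1}\frac{w(\{x\in\mathcal X:v\cdot x\ge a\})}{w(\mathcal X)}<1 .$$

Call it *ellipsoidal* if there are deterministic $M\succeq0$ and a near-maximizer $x$ of $g$ with

$$\mathbb E\|x-Mg\|^2\to0,\qquad \operatorname{tr}M=(1+o(1))\,w(\mathcal X).$$

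To explain the name, consider the ellipsoid $(\operatorname{tr}M)^{1/2}M^{1/2}B_2^d$. It has asymptotically the same width as $\mathcal X$, and its support point in direction $g$ is $(1+o_P(1))Mg$.

**Theorem 5.** *Let $\mathcal X$ be regular with $w=w(\mathcal X)\to\infty$. If $\mathcal X$ is ellipsoidal, then $\theta(\mathcal X)\le1$. If $\mathcal X$ is balanced, then $\theta(\mathcal X)\ge1$, with equality if and only if it is ellipsoidal. Consequently, for two balanced sets in Theorem 2, duality is strong if and only if both are ellipsoidal.*

*Proof.* For an ellipsoidal set, $\mathbb E\,Mg\cdot Mg_q=q\|M\|_F^2\to q$. By (P1), $\Psi(q)\ge q$, so $\theta\le1$.

Now let $\mathcal X$ be balanced. If $\rho=\Psi(0)$ were positive, Lemma 2 would give a $(0,\rho^2)$-stable point. By (S), the cap of level $\rho^2/2$ around a typical value of it would have full width. So $\Psi(0)\le0$.

We may assume $\theta<\infty$ and take $(g,x)$ from Theorem 1. What follows is a Gaussian linearity test in the spirit of [29]. Fix $k\ge3$ and $r=k^{-1/2}$. Let $z_1,\dots,z_k$ be jointly Gaussian standard vectors with pairwise correlation $-1/(k-1)$, independent of $(g,x)$. The vectors $rg+\sqrt{1-r^2}z_i$ are then *independent*.

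By (S) they have near-maximizers $x_i=f(z_i)$ with $x\cdot x_i\ge r^\theta-o_P(1)$, where $f$ also depends on $(g,x)$. By (P1), $x_i\cdot x_j\le o_P(1)$ for $i\ne j$. Therefore

$$0\le\Big\|x-r\sum_if(z_i)\Big\|^2\le2-2r^{\theta-1}+o_P(1).\tag{19}$$

This proves $\theta\ge1$.

Suppose $\theta=1$. Given $(g,x)$, expand $f=\sum_jf_j$ by Hermite degree. The conditional mean of the squared norm in (19) is

$$\|x-\sqrt kf_0\|^2+\sum_{j\ge1}\big(1+(k-1)(1-k)^{-j}\big)\|f_j\|_{L^2}^2 .$$

The coefficient is zero for $j=1$ and at least $3/4$ for $j\ge2$. Hence $\mathbb E\|f-f_1\|^2\le r^2+o(1)$. Also

$$\sqrt{1-r^2}\,z\cdot f(z)=g_r\cdot f(z)-r\,g\cdot f(z)\ge(1-r)w-o_P(w).$$

The nonnegative quantities $\mathbb E_z\|f-f_1\|^2$ and $1-\mathbb E_z[z\cdot f]/w$ thus have a sum with mean at most $r+r^2+o(1)$. Fix a value of $(g,x)$ at which the sum is at most its mean, and let $k\to\infty$ slowly. We obtain a deterministic $f$ such that $f(z)$ is a near-maximizer of $z$ and

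$$\mathbb E\|f(z)-Nz\|^2\to0,\qquad N=\mathbb Ef(z)z^T,\qquad \|N\|_F\le1 .$$

It remains to make the matrix positive semidefinite. Write $N=OM$, with $O$ orthogonal and $M=\sum_is_iu_iu_i^T\succeq0$. Then

$$w-o(w)=\operatorname{tr}N\le\operatorname{tr}M=\mathbb E\,(Oz)\cdot f(z)\le w .$$

Choose $\epsilon\downarrow0$ with $\operatorname{tr}M-\operatorname{tr}N\le\epsilon^2w$. Let $\Pi$ project on the $u_i$ with $s_i>1/(\epsilon w)$, so that its rank is at most $\epsilon^2w^2$.

For an independent $z'$, the vector $\tilde z=\Pi z+(I-\Pi)z'$ is within $o_P(w)$ of $z'$. So $f(\tilde z)$ is a near-maximizer of $z'$, and (P1) gives

$$\|N\Pi\|_F^2=\mathbb E\,f(z)\cdot f(\tilde z)+o(1)\le o(1).$$

Finally,

$$\|N-M\|_F^2=2\sum_is_i^2(1-u_i\cdot Ou_i)\le4\|N\Pi\|_F^2+2\epsilon\to0 .\qquad∎$$

### 3.5 Matching $\delta_n$ and $\delta_u$

We return to (2) and (3). Radii $c_n$ are *optimal* if $2c_nL(c_n)+L(c_n)^2=\delta_u-o(1)$.

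**Theorem 6.** *Let $n\to\infty$, with $d$ arbitrary. Suppose that $\delta_n$ converges and that $\delta_u$ converges to a positive finite limit. Then $\lim\delta_n\le\lim\delta_u$. Equality holds if and only if, along a subsequence, there are optimal radii for which either*

1. *$c_n\to0$, or*
2. *$\mathcal X_{c_n}$ is regular and $\theta(\mathcal X_{c_n})\le1$.*

*The first case cannot occur when $d=O(n)$. For balanced slices, the second means that they are ellipsoidal.*

*Proof.* Let $\xi^+(c)$ and $\xi^-(c)$ be the maximum and the minimum of $c\|Ax\|/\sqrt n$ over $\mathcal X_c$. The random error in (2) is $\sup_cE(c)$, where

$$E(c)=\max\big(\xi^+(c)^2-c^2,\ c^2-\xi^-(c)^2\big).$$

Let $\bar E(c)$ be the same expression with $\xi^\pm$ replaced by their means. By (T3),

$$L(c)\le\mathbb E\xi^+(c)\le c+L(c),\qquad c^2-(\mathbb E\xi^-(c))^2\le2cL(c)+O(1/n).\tag{20}$$

Since $L$ is bounded, (T1) gives $\mathbb E|E(c)-\bar E(c)|\le Cc/\sqrt n$.

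The slices are nested, so $E(c)/c^2$ is nonincreasing. Restricting $c$ to the grid $(1+\epsilon)^{-j}$ therefore changes $\sup_cE(c)$ by a factor of at most $(1+\epsilon)^2$. Summing the fluctuations over the grid gives

$$\delta_n=\sup_c\bar E(c)+o(1).$$

With (20), this proves the inequality.

At optimal radii $L(c_n)$ is bounded away from zero. By (20), the lower deviation then stays a fixed amount below $\delta_u$. So equality holds exactly when $\mathbb E\xi^+(c_n)=c_n+L(c_n)-o(1)$ for some optimal radii along a subsequence.

If $c_n\to0$, this follows from (20). If $c_n$ is bounded below, then $w(\mathcal X_{c_n})\asymp\sqrt n$, and we apply Theorem 2 with $\mathcal Y=\mathbb S^{n-1}$. The last two assertions follow from $L(c)\le c\sqrt{d/n}$ and Theorem 5. ∎

### 3.6 Practical utilization

Below $n/d\to\alpha\in(0,\infty)$, and $G$ is a standard normal scalar.

***Spectral norm:*** Suppose $\mathcal X$ is invariant under all orthogonal maps of each of a fixed number of coordinate blocks. It has a near-maximizer with deterministic block norms, parallel to $g$ on blocks of dimension at least $w$ and constant on the others. Hence $\Psi(q)\ge q$ and $\theta\le1$. An ellipsoid with semi-axes in a fixed compact subset of $(0,\infty)$ is within a factor $1+\epsilon$ of one with this invariance. Theorem 6 thus recovers the identity of [1].

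***Coordinatewise maximizers:*** Suppose every near-maximizer is within $o_P(1)$ of the unit vector along $(f(g_i))_i$. Then $\Psi(q)=\mathbb Ef(G)f(G_q)/\mathbb Ef(G)^2$, and the Hermite expansion gives

$$\theta=\mathbb Ef'(G)^2/\mathbb Ef(G)^2,$$

which is infinite if $f$ jumps. This is the zero-temperature de Almeida–Thouless quantity.

| Unit vectors that are | $f(u)$ | $\theta$ | Strong duality with a sphere |
|---|---|---|---|
| arbitrary | $u$ | $1$ | yes |
| nonnegative | $u_+$ | $1$ | yes |
| in $\{\pm d^{-1/2}\}^d$ | $\operatorname{sign}u$ | $\infty$ | no |
| $\rho d$-sparse, $0<\rho<1$ | $u\mathbf 1\{\lvert u\rvert>a\}$ | $\infty$ | no |
| of $\ell_1$ norm at most $b\sqrt d$ | $(\lvert u\rvert-a)_+\operatorname{sign}u$ | $\dfrac{\mathbb P(\lvert G\rvert>a)}{\mathbb E(\lvert G\rvert-a)_+^2}>1$ | no |

In the fourth row $\mathbb P(|G|>a)=\rho$. In the last, $a>0$ and $b=\mathbb E|f|/(\mathbb Ef^2)^{1/2}$.

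The hypothesis on near-maximizers is immediate in the first three rows. In the fourth, the support must agree with that of $f(g)$ up to $o(d)$ coordinates. In the last it follows from $g\cdot x\le f(g)\cdot x+ab\sqrt d$, which is asymptotically an equality at $f(g)/\|f(g)\|$.

***A sharp transition:*** Pair the last row with $\mathcal Y=\{y\in\mathbb S^{n-1}:y_1=m\}$, $0\le m<1$. Here $\Psi_{\mathcal Y}(q)=m^2+(1-m^2)q$. So duality is strong exactly when $m^2\ge1-1/\theta(\mathcal X)$. For $a=1$ one has $\theta(\mathcal X)\approx2.106$, and the threshold is $m^2\approx0.525$. By Theorem 4, the bound (18) is not sharp for any $m$.

***Low-rank directions:*** Let $\mathcal X$ consist of the $k\times k$ matrices of unit Frobenius norm and rank at most $\rho k$, with $0<\rho<1$. The limiting singular value law of $g$ has no atoms. So the column space of a near-maximizer must approach the leading singular space, and the near-maximizer approaches the normalized truncated SVD of $g$.

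This map is odd, so $\mathcal X$ is balanced. By invariance, its best linear approximation is a multiple of $g$, from which it stays a fixed distance away. Theorem 5 gives $\theta>1$.

***$\ell_p$ directions:*** Let $\mathcal T=d^{1/p-1/2}B_p^d$ with $2<p<\infty$. Take regular slices with $c_n\to c>0$ and $w/\sqrt d\to\gamma$, and a pair $x,x'$ from (P2). Along typical realizations and a subsequence, the empirical law of $(g_i,(g_q)_i,\sqrt dx_i,\sqrt dx'_i)$ converges with its second moments, since $p>2$.

No signed permutation improves $x$ or $x'$ to leading order. The limit is therefore the law of $(G,G_q,f(G),\tilde f(G_q))$, where $f,\tilde f$ are odd, have unit norm, and have first Hermite coefficient $\gamma$. Hence, for $q\in[0,1]$,

$$\Psi(q)\le\gamma^2q+(1-\gamma^2)q^3,\qquad\text{so}\qquad \theta\ge3-2\gamma^2 .$$

The value $\gamma=1$ requires $c\le1/\|G\|_p$, and such radii are not optimal. Indeed, a perturbation of $G$ orthogonal to $G$ can lower its normalized $L^p$ norm to first order while lowering $\gamma$ only to second order. This increases the objective $c^2(2\gamma/\sqrt\alpha+\gamma^2/\alpha)$. So every optimal slice has $\theta>1$, and (3) strictly overestimates the error.

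## 4 Conclusion

Strong random duality for bilinear max–max problems is decided by one number for each index set, and that number is computed from the random dual alone. The proof has three parts:

1. A reversible chain of near-maximizers turns infinitesimal stability into stability at all noise levels.
2. An exploration of the matrix, guided by subexponential lists, attains the dual value in the stable case.
3. A two-replica bilinear comparison produces a gap in the unstable case.

Among balanced sets only asymptotic ellipsoids pass the test, which explains the special position of the spectral norm in covariance estimation.

The results are asymptotic. They give neither rates of convergence nor the size of the gap when duality fails. We also leave open the corresponding necessary and sufficient condition for non-convex min–max problems.
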